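# A CONVERGENCE-OR-MONOTONICITY ALTERNATIVE FOR ANALYTIC PSEUDOMONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected-subgradient methods for pseudomonotone equilibrium problems are usually studied under a paramonotonicity condition, because they fail for a rotation of the plane. We show that one copy of this example forces a monotone structure on the operator. Let a continuous operator be pseudomonotone on a whole Hilbert space, and let its section by one affine plane be a quarter turn up to a positive scalar function. Then, on an open convex set containing that plane, it is the product of a positive scalar function and a monotone operator. If the operator is analytic, this set is the whole space.

We then prove an alternative for operators which are analytic and pseudomonotone on the whole space. Either the operator is such a positive multiple of a monotone one, or the barycentric projected-subgradient algorithm converges weakly to a solution on every closed convex set on which the problem is solvable. The convergence statement uses the usual stepsize, boundedness and weak upper semicontinuity conditions, but neither paramonotonicity nor compactness. In this setting, a strictness test at a single point can replace paramonotonicity. The alternative is false for operators of class $C^\infty$.

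**Keywords.** Equilibrium problem; Pseudomonotone operator; Paramonotonicity; Projected-subgradient method; Rigidity; Splitting algorithm.

**2020 Mathematics Subject Classification.** 47H05, 47J20, 65K15, 90C33.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given an operator $T:H\to H$, we put $f(x,y)=\langle Tx,y-x\rangle$ and consider the equilibrium problem

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0,\ \forall y\in C. \tag{EP}$$

Its solution set is denoted by $S$. The equilibrium problem of any bifunction which vanishes on the diagonal, and is convex and differentiable in its second variable, reduces to this form, with $T$ the diagonal gradient.

Suppose that $T=T_1+\dots+T_N$. Building on the subgradient method of Santos and Scheimberg [16], Hieu and Moudafi [12] introduced a barycentric projected-subgradient algorithm which treats the components separately. For (EP), with exact evaluations, it reads

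$$\begin{cases} \alpha_n=\dfrac{\beta_n}{\max\{\rho_n,\|T_1x_n\|,\dots,\|T_Nx_n\|\}},\\[2mm] x_n^i=P_C(x_n-\alpha_nT_ix_n),\quad i=1,\dots,N,\\[1mm] x_{n+1}=\dfrac1N\sum_{i=1}^Nx_n^i, \end{cases} \tag{BPA}$$

where $x_0\in C$ and $P_C$ is the metric projection. Their analysis, which also allows nonsmooth bifunctions, assumes pseudomonotonicity and the paramonotonicity condition

$$x^*\in S,\quad y\in C,\quad f(y,x^*)=0\ \Longrightarrow\ y\in S. \tag{PC}$$

See [7, 13] for conditions of this type. The reason for (PC) is given in [12, Remark 4.3]: if $T$ is a quarter turn of $\mathbb R^2$, the iterates never approach the solution.

For *monotone* problems this failure is well understood. Compact limit sets of contraction semigroups move isometrically [8], and weighted means of the iterates converge without (PC) [1, 4, 10, 15]. Pseudomonotone operators form a much larger class, so one might expect many more ways to fail. The obvious ones come from multiplying a monotone operator by a positive function, which changes neither the solutions nor the directions of the steps (compare [11]). We ask whether (PC) is ever needed for a problem which is not a rescaled monotone problem.

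We prove that, for operators which are analytic and pseudomonotone on all of $H$, it is not. Call an affine plane *rotating* if the section of $T$ by this plane is the example of [12] up to a positive function. There are two main results.

(a) If $T$ is continuous and pseudomonotone on $H$ and has one rotating plane, then on an open convex set containing that plane

$$T=\text{(positive function)}\times\big(\text{skew operator of rank two}+\text{monotone operator in the remaining variables}\big).$$

For analytic $T$ this holds on all of $H$ (Theorem 3.1).

(b) If $T$ is analytic and pseudomonotone on $H$ and has no rotating plane, then (BPA) converges weakly to a solution whenever one exists (Theorem 4.1). The stepsize, boundedness and weak upper semicontinuity conditions are those of [12]. Condition (PC) is dropped, and no compactness, Lipschitz condition or error bound takes its place.

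In particular, in the setting of (b), it is enough that the derivative of $T$ be positive definite on $(T\bar x)^\perp$ at one point $\bar x\in H$, which need not be feasible (Corollary 5.1).

To our knowledge, the closest earlier result to (a) is due to Bianchi, Hadjisavvas and Schaible [3]. They showed that if both $T$ and $-T$ are pseudomonotone on $\mathbb R^d$, then $T$ is a positive multiple of a skew affine operator. In (a) the two-sided information is available on a single plane, and the remaining factor can be nonlinear. One step of our proof uses a free variable to turn a sign condition into an inequality. This idea goes back to Debreu and Koopmans [9] for separable functions, and to Crouzeix and Hassouni [6] for separable operators. Here separability is part of the conclusion. In its form, (a) resembles the theorem of Cheeger and Gromoll [5], in which one line splits a manifold.

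Section 2 collects definitions and elementary facts. Result (a) is proved in Section 3 and result (b) in Section 4. Section 5 draws two consequences, and Section 6 gives examples which show the scope of the hypotheses.

## 2. Preliminaries

**Definition 2.1.** An operator $T:H\to H$ is called:

(i) monotone, if $\langle Ty-Tx,y-x\rangle\ge0$ for all $x,y$;

(ii) pseudomonotone, if $\langle Tx,y-x\rangle\ge0\Longrightarrow\langle Ty,y-x\rangle\ge0$ for all $x,y$;

(iii) a positive multiple of an operator $M$, if $Tx=\lambda(x)Mx$ for some function $\lambda>0$;

(iv) analytic, if it is continuous and, for each $h\in H$, the function $\langle T(\cdot),h\rangle$ is real analytic on every finite-dimensional affine subspace.

**Lemma 2.1.** *Let $T:H\to H$ be continuous and pseudomonotone.*

(i) *If $\langle Tx,y-x\rangle>0$, then $\langle Ty,y-x\rangle>0$.*

(ii) *If $\Lambda:\mathbb R^d\to H$ is linear and $z\in H$, then $u\mapsto\Lambda^*T(z+\Lambda u)$ is pseudomonotone. In particular, for a finite-dimensional subspace $E$, the section $p\mapsto P_ET(z+p)$ is pseudomonotone on $E$.*

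(iii) *$Tz=0$ if and only if $\langle Ty,y-z\rangle\ge0$ for all $y\in H$. Hence the zeros of $T$ form a convex set.*

Here (i) is the contrapositive of the definition and (ii) is immediate. Part (iii) is Minty's lemma; for the converse implication, take $y=z+\varepsilon h$ and let $\varepsilon\downarrow0$.

If $E$ is a two-dimensional subspace, $J$ denotes one of its two quarter turns. Thus $J^2=-I$ and $\langle Jp,p'\rangle=-\langle Jp',p\rangle$ on $E$.

**Definition 2.2.** The plane $z+E$ is *rotating* for $T$, with center $z$, if for one of the quarter turns $J$ and some function $\psi>0$,

$$P_ET(z+p)=\psi(p)Jp,\quad\forall p\in E\setminus\{0\}.$$

No condition is placed on the component of $T$ orthogonal to $E$.

**Lemma 2.2.** *Let $T$ be continuous and pseudomonotone, let $\dim E=2$, and suppose that $\langle T(z+p),p\rangle=0$ for all $p\in E$. Then either $P_ET$ vanishes on $z+E$, or $z+E$ is rotating with center $z$.*

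*Proof.* We can write $P_ET(z+p)=\psi(p)Jp$ for $p\ne0$. If $\psi\not\equiv0$, choose $J$ so that $\psi(p_0)>0$ for some $p_0$. Whenever $\psi(p)>0$ and $\langle Jp,p'\rangle>0$, Lemma 2.1(i) gives

$$0<\langle T(z+p'),p'-p\rangle=\psi(p')\langle Jp,p'\rangle,$$

so $\psi(p')>0$. Every nonzero point of $E$ is reached from $p_0$ in at most three such steps. □

We also use the following classical facts.

**Lemma 2.3.** [14, 15] *Let $F\subset H$ be nonempty. Suppose that for each $y\in F$ there is a summable sequence $\delta_n\ge0$ with $\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\delta_n$.*

(i) *The sequence $\{\|x_n-y\|\}$ converges for every $y\in F$, and $F$ contains at most one weak cluster point of $\{x_n\}$.*

(ii) *Let $\nu_n>0$ and $\sum\nu_n=+\infty$. If all weak cluster points of the means $\sum_{k\le n}\nu_kx_k/\sum_{k\le n}\nu_k$ belong to $F$, then these means converge weakly.*

## 3. Operators with a Rotating Plane

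In this section $T:H\to H$ is continuous and pseudomonotone. We first determine $T$ on a rotating plane, including its normal component.

**Lemma 3.1.** *Let $z+E$ be rotating, with center $z$ and factor $\psi$. There are a bounded linear projection $\pi$ of $H$ onto $E$ and a map $b:E\setminus\{0\}\to E^\perp$, with $b(tp)=b(p)$ for all $t\neq0$, such that*

$$T(z+p)=\psi(p)\big(\pi^*Jp+b(p)\big),\quad\forall p\in E\setminus\{0\}, \tag{3.1}$$

$$P_ETy\in[0,\infty)\,J\pi(y-z),\quad\forall y\in H. \tag{3.2}$$

*Proof.* We may assume $z=0$. Put $\widetilde Tp=Tp/\psi(p)$. This map is continuous on $E\setminus\{0\}$, and $P_E\widetilde Tp=Jp$.

**Claim 1.** *For each $a\in E\setminus\{0\}$, the map $t\mapsto\widetilde T(ta)$, $t\ne0$, is the restriction of an affine map.*

*The proof of Claim 1.* We may take $\|a\|=1$. Fix $e\in E^\perp$ and put $g(p)=\langle\widetilde Tp,e\rangle$. For small $\varepsilon>0$, let $y_\varepsilon=a+\varepsilon e$ and

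$$c_\varepsilon=\langle Ty_\varepsilon,Ja\rangle,\qquad\sigma_\varepsilon=\frac{\langle Ty_\varepsilon,a\rangle}{c_\varepsilon},\qquad g_\varepsilon=\frac{\langle Ty_\varepsilon,e\rangle}{c_\varepsilon}.$$

As $\varepsilon\to0$, we have $c_\varepsilon\to\psi(a)>0$, $\sigma_\varepsilon\to0$ and $g_\varepsilon\to g(a)$. Given $t\ne0$, set

$$p_\varepsilon=ta+r_\varepsilon Ja,\qquad r_\varepsilon=\varepsilon g_\varepsilon-(t-1)\sigma_\varepsilon .$$

Then $p_\varepsilon\to ta$ and $\langle Ty_\varepsilon,p_\varepsilon-y_\varepsilon\rangle=0$. Pseudomonotonicity yields

$$0\le\langle\widetilde Tp_\varepsilon,p_\varepsilon-y_\varepsilon\rangle=r_\varepsilon-\varepsilon g(p_\varepsilon),$$

that is, $g(p_\varepsilon)\le g_\varepsilon-(t-1)\sigma_\varepsilon/\varepsilon$. The choices $t=2$ and $t=1/2$ show that $\sigma_\varepsilon/\varepsilon$ stays bounded. If $-s$ is one of its cluster values, then

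$$g(ta)\le g(a)+s(t-1),\quad\forall t\ne0.$$

Replacing $e$ by $-e$, we find $s'$ such that $g(ta)\ge g(a)+s'(t-1)$ for all $t\neq0$. Since $t-1$ takes both signs, $s=s'$. Thus $g(ta)$ is affine in $t$ for every $e\in E^\perp$. As $P_E\widetilde T(ta)=tJa$, the claim follows.

We can therefore write

$$\widetilde T(ta)=t\tau(a)+b(a),\qquad\tau(a)=\widetilde T(2a)-\widetilde T(a).$$

Here $P_E\tau(a)=Ja$ and $b(a)\in E^\perp$. Moreover, $\tau(ta)=t\tau(a)$ and $b(ta)=b(a)$ for $t\neq0$.

**Claim 2.** *For all $y\in H$ and $a\in E\setminus\{0\}$,*

$$\langle\tau(a),y\rangle\langle Ty,a\rangle\le0,\qquad\text{and}\qquad\langle\tau(a),y\rangle=0\Longrightarrow\langle Ty,a\rangle=0. \tag{3.3}$$

*The proof of Claim 2.* If $\langle\tau(a),y\rangle>0$, then for all large $t$,

$$\langle\widetilde T(ta),y-ta\rangle=t\langle\tau(a),y\rangle+\langle b(a),y\rangle>0.$$

Hence $\langle Ty,y-ta\rangle>0$ for large $t$, and so $\langle Ty,a\rangle\le0$. Applying this also to $-a$ proves the inequality. The implication follows by approaching the hyperplane $\tau(a)^\perp$ from both sides.

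**Claim 3.** *The map $\tau$, extended by $\tau(0)=0$, is linear.*

*The proof of Claim 3.* Fix $e\in E^\perp$. We must show that $k(a)=\langle\tau(a),e\rangle$ is linear. After multiplying $e$ by a small positive number, we may assume that

$$|k(p)|<1\quad\text{and}\quad\langle T(p+e),Jp\rangle>0\qquad\text{for all }p\in E\text{ with }\|p\|=1. \tag{3.4}$$

Take a basis $a_1,a_2$ of $E$, and choose $p_0\in E$ such that

$$\langle\tau(a_i),p_0+e\rangle=\langle Ja_i,p_0\rangle+k(a_i)=0,\quad i=1,2.$$

By (3.3), $P_ET(p_0+e)=0$. Hence

$$\langle T(p+e),p-p_0\rangle\ge0,\quad\forall p\in E. \tag{3.5}$$

Let $a\in E$ be a unit vector, and consider the unit vectors $p_\pm=-k(a)Ja\pm\sqrt{1-k(a)^2}\,a$. They satisfy $\langle\tau(a),p_\pm+e\rangle=0$, so (3.3) gives $P_ET(p_\pm+e)=\kappa_\pm Ja$ for some scalars $\kappa_\pm$. By (3.4), $\kappa_+>0>\kappa_-$. Now (3.5) reads

$$\kappa_\pm\big(-k(a)-\langle Ja,p_0\rangle\big)\ge0.$$

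Thus $k(a)=-\langle Ja,p_0\rangle$ for unit vectors $a$, and by homogeneity for all $a$. This proves the claim.

Finally, define $\pi:H\to E$ by $\langle Ja,\pi y\rangle=\langle\tau(a),y\rangle$ for all $a\in E$. It is bounded and linear, it is the identity on $E$, and $\tau=\pi^*J$. This gives (3.1).

By (3.3), $\langle J\pi y,a\rangle\langle P_ETy,a\rangle\ge0$ for all $a\in E$, and the second factor vanishes whenever the first does. This gives (3.2). □

We now come to the first main result.

**Theorem 3.1.** *Let $T:H\to H$ be continuous and pseudomonotone, and let $z+E$ be a rotating plane with center $z$. There exist a bounded linear projection $\pi$ onto $E$, a relatively open convex set $D\subset\ker\pi$ containing $0$, and a continuous monotone map $W:D\to E^\perp$ such that, on the open convex set $U=z+E+D$,*

$$T(z+p+q)=\lambda(z+p+q)\big(\pi^*Jp+W(q)\big),\qquad p\in E,\ q\in D, \tag{3.6}$$

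*for some function $\lambda>0$. In particular, $T$ is a positive multiple of a continuous monotone operator on $U$. Outside $U$ one has $P_ET=0$. If $T$ is analytic, then $U=H$.*

*Proof.* Assume $z=0$, take $\pi$ from Lemma 3.1, and put $G=\ker\pi$. By (3.2),

$$P_ET(q+p)=\lambda(q+p)Jp,\qquad\lambda(q+p)\ge0\qquad(q\in G,\ p\in E\setminus\{0\}).$$

The function $\lambda$ so defined is continuous on $H\setminus G$. Let $D$ be the set of all $q\in G$ such that $P_ET$ does not vanish identically on $q+E$. Then $D$ is open in $G$ and contains $0$, and $P_ET=0$ outside $U=E+D$. By Lemma 2.2, for each $q\in D$ the plane $q+E$ is rotating, with center $q$ and with the same $J$.

**Claim 1.** *Formula (3.6) holds for $p\ne0$, with a continuous monotone $W$.*

*The proof of Claim 1.* For $q\in D$, apply Lemma 3.1 to the plane $q+E$. We obtain a projection $\pi_q$ and a map $b_q$.

Let $q'\in D$ and $p\in E\setminus\{0\}$. The vector $P_ET(q'+p)$ is a positive multiple of $Jp$, and it is also a multiple of $J(p+\pi_q(q'-q))$. Thus $\pi_q(q'-q)$ is parallel to every $p$, so it is zero. Since $D$ is open in $G$, the projection $\pi_q$ vanishes on $G$. Hence $\pi_q=\pi$, and

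$$T(q+p)=\lambda(q+p)\big(\pi^*Jp+b_q(p)\big).$$

In particular, $b_q(p)$ is continuous in $q$. For $x=q+p$ and $y=q'+p'$ in $U\setminus G$, we get

$$\begin{aligned}\langle Tx,y-x\rangle&=\lambda(x)\big(\langle Jp,p'\rangle+\langle b_q(p),q'-q\rangle\big),\\ \langle Ty,y-x\rangle&=\lambda(y)\big(\langle Jp,p'\rangle+\langle b_{q'}(p'),q'-q\rangle\big).\end{aligned} \tag{3.7}$$

Suppose that $p,p'$ are linearly independent. Replacing $p$ by $tp$ leaves $b_q(p)$ unchanged, while $\langle Jp,p'\rangle$ runs through all nonzero real numbers. Pseudomonotonicity and (3.7) therefore force

$$\langle b_{q'}(p')-b_q(p),q'-q\rangle\ge0. \tag{3.8}$$

Take $q'=q+\varepsilon h$ with $h\in G$, and let $\varepsilon\to0$ from both sides. We find that $b_q(p')-b_q(p)$ is orthogonal to $G$. It is also orthogonal to $E$, so it vanishes. Thus $W(q):=b_q(p)$ does not depend on $p$, and (3.8) says that $W$ is monotone.

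**Claim 2.** *Formula (3.6) also holds for $p=0$, with a suitable $\lambda(q)>0$.*

*The proof of Claim 2.* Let $q\in D$. If $W(q)=0$, then $\|T(q+p)\|\le\|\pi\|\,\|P_ET(q+p)\|$. Letting $p\to0$ and using $P_ETq=0$, we get $Tq=0$. In this case we set $\lambda(q)=1$.

If $W(q)\ne0$, letting $p\to0$ gives $Tq=\lambda(q)W(q)$ with $\lambda(q)=\|Tq\|/\|W(q)\|$. Suppose that $Tq=0$. Lemma 2.1(iii), applied at the points $q'+p$ with $p\neq0$, gives $\langle W(q'),q'-q\rangle\ge0$ for all $q'\in D$. Hence $W(q)$ is orthogonal to $G$ as well as to $E$, a contradiction. So $\lambda(q)>0$.

**Claim 3.** *The set $D$ is convex.*

*The proof of Claim 3.* Suppose that $q_0,q_1\in D$, $0<\theta<1$ and $q=(1-\theta)q_0+\theta q_1\notin D$. Fix a unit vector $p\in E$. For $r\in\mathbb R$, the segment joining

$$x_r=q_0+p-\theta rJp\quad\text{and}\quad y_r=q_1+p+(1-\theta)rJp$$

passes through $q+p$. Since $P_ET(q+p)=0$, the number $c=\langle T(q+p),y_r-x_r\rangle$ does not depend on $r$.

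On the other hand, $\langle J\pi x_r,\pi y_r\rangle=r$. By (3.7), $\langle Tx_r,y_r-x_r\rangle>0$ for large positive $r$, so $c>0$ by Lemma 2.1(i). Likewise, $\langle Ty_r,x_r-y_r\rangle>0$ for large negative $r$, so $c<0$. This contradiction proves the claim.

The operator $M(p+q)=\pi^*Jp+W(q)$ is continuous on $U$. It is monotone, because for $x=p+q$ and $y=p'+q'$,

$$\langle My-Mx,y-x\rangle=\langle W(q')-W(q),q'-q\rangle\ge0.$$

Finally, let $T$ be analytic and suppose that $U\ne H$. Since $U$ is open and convex, its complement has an interior point $y_0$. Fix $p\in E\setminus\{0\}$. On the line through $y_0$ and $p$, the analytic function $\langle T(\cdot),Jp\rangle$ vanishes near $y_0$ and is positive at $p$. This is impossible. □

## 4. Convergence without Paramonotonicity

We study (BPA) with parameters satisfying:

A1. $\rho_n\ge\rho>0$ and $\beta_n>0$;

A2. $\sum_n\beta_n/\rho_n=+\infty$ and $\sum_n\beta_n^2<+\infty$.

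The assumptions on the problem are the following:

B1. $T$ is analytic and pseudomonotone on $H$, and $T=T_1+\dots+T_N$ on $C$;

B2. $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$;

B3. each $T_i:C\to H$ is bounded on bounded sets.

In finite dimension, B2 follows from B1. The components $T_i$ need not be pseudomonotone or continuous.

**Theorem 4.1.** *Let $T:H\to H$ be analytic and pseudomonotone.*

(i) *Suppose that $T$ has no rotating plane. If Conditions A, B hold and $S\neq\emptyset$, then every sequence generated by (BPA) converges weakly to a point of $S$.*

(ii) *Suppose that $T$ has a rotating plane $z+E$ with center $z$. Then $T$ is a positive multiple of a continuous monotone operator on $H$. For $C=z+E$ one has $S=\{z\}$, and (BPA) does not converge to $z$ unless $x_0=z$.*

The proof rests on a description of the points at which (PC) can fail. We begin with a sign rule.

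**Lemma 4.1.** *Let $T$ be analytic and pseudomonotone, and let $K$ be a linear subspace orthogonal to $T0$. If $p\in K$ and $\langle Tp,p\rangle=0$, then*

$$\operatorname{sgn}\langle Ty,p\rangle=-\operatorname{sgn}\langle Tp,y\rangle,\quad\forall y\in K, \tag{4.1}$$

*where $\operatorname{sgn}0=0$.*

*Proof.* Put $u(t,s)=\langle T(tp+sy),p\rangle$ and $v(t,s)=\langle T(tp+sy),y\rangle$. The operator $(u,v)$ is analytic and pseudomonotone on $\mathbb R^2$, and it vanishes at the origin. Hence

$$tu(t,s)+sv(t,s)\ge0. \tag{4.2}$$

We must show that $\operatorname{sgn}u(0,1)=-\operatorname{sgn}v(1,0)$. Since $u(0,0)=u(1,0)=0$, pseudomonotonicity gives $u(t,0)=0$ for $0\le t\le1$. By analyticity, $u(\cdot,0)\equiv0$.

We shall use the following observation:

$(*)$ *If $u(\cdot,s_0)\equiv0$ and $v(\cdot,s_0)$ does not change sign, then $u\equiv0$.*

Indeed, suppose that $v(\cdot,s_0)\ge0$ and $s>s_0$. Pseudomonotonicity gives $u(t,s)(t-t')+v(t,s)(s-s_0)\ge0$ for all $t'\in\mathbb R$. So $u$ vanishes on a half-plane, hence everywhere. If $v(\cdot,s_0)\le0$, use $s<s_0$ instead.

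If $v(1,0)=0$, convexity of the zero set and analyticity give $v(\cdot,0)\equiv0$. Then $u\equiv0$ by $(*)$, and (4.1) holds.

Now let $\sigma=\operatorname{sgn}v(1,0)\ne0$. Then $u\not\equiv0$, since otherwise (4.2) would give $v(1,0)=0$. Convexity of the zero set and analyticity show that $v(t',0)\ne0$ for $t'\ne0$. By $(*)$, it follows that $v(t',0)>0$ whenever $\sigma t'>0$. For such $t'$,

$$u(t,1)(t-t')+v(t,1)>0.$$

Letting $\sigma t'\to+\infty$, we obtain $\sigma u(t,1)\le0$ for all $t$.

Suppose that $u(0,1)=0$. Pseudomonotonicity then gives $tu(t,1)\ge0$, so $u(t,1)=0$ for $\sigma t>0$. Hence $u(\cdot,1)\equiv0$, and $v(\cdot,1)\ge0$ by (4.2). Now $(*)$ gives $u\equiv0$, a contradiction. Thus $\sigma u(0,1)<0$. □

**Lemma 4.2.** *Let $T$ be analytic and pseudomonotone, with no rotating plane. Let $\Omega\subset H$ satisfy $\langle Tq,q\rangle=\langle T0,q\rangle=0$ for all $q\in\Omega$, and let $K$ be its linear span. Then there are a bounded linear map $\ell:H\to\mathbb R^2$ and a function $\mu:\Omega\to(0,\infty)$ such that $\ell(\Omega)$ lies in finitely many lines through the origin and*

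$$\langle Tq,y\rangle=\mu(q)\det(\ell q,\ell y),\quad\forall q\in\Omega,\ y\in K. \tag{4.3}$$

*Proof.* Put $Z=\{p\in K:\langle Tp,p\rangle=0\}$, so that $\Omega\subset Z$. By (4.1),

$$p,q\in Z,\quad\langle Tp,q\rangle=0\quad\Longrightarrow\quad\operatorname{span}\{p,q\}\subset Z. \tag{4.4}$$

Indeed, we also have $\langle Tq,p\rangle=0$. So each $x$ in the span is orthogonal to $Tp$ and $Tq$, and therefore $Tx$ is orthogonal to $p$ and $q$. In particular, $Z$ is a union of lines through the origin, or is $\{0\}$.

If $\langle Tp,q\rangle=0$ for all $p,q\in\Omega$, take $\ell=0$. Otherwise, by (4.1), there are $p_1,p_2\in\Omega$ with $\langle Tp_1,p_2\rangle>0>\langle Tp_2,p_1\rangle$. Let

$$E=\operatorname{span}\{p_1,p_2\},\qquad G=\{y\in K:\langle Tp_1,y\rangle=\langle Tp_2,y\rangle=0\}.$$

Every $x\in K$ can be written uniquely as $x=a_1p_1+a_2p_2+Qx$ with $Qx\in G$, where

$$(a_1,a_2)=\ell x:=\left(\frac{\langle Tp_2,x\rangle}{\langle Tp_2,p_1\rangle},\frac{\langle Tp_1,x\rangle}{\langle Tp_1,p_2\rangle}\right).$$

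By (4.1), $Ty\perp E$ for all $y\in G$. We write

$$d_y(h,p)=\frac{d}{d\varepsilon}\langle T(y+\varepsilon h),p\rangle\Big|_{\varepsilon=0},$$

which is linear in $h$.

**Claim 1.** *If $p,q\in Z$, $y\in K$ and $\langle Tp,y\rangle=0$, then*

$$\langle Ty,q\rangle\langle Tq,p\rangle=-d_y(q,p)\langle Tq,y\rangle. \tag{4.5}$$

*The proof of Claim 1.* By (4.1), $\langle T(\cdot),p\rangle$ vanishes on $K\cap(Tp)^\perp$. If $\langle Tp,q\rangle=0$, both sides of (4.5) are therefore zero.

Otherwise, take $x=y+tp$ and $x'=y+\varepsilon q$. Then

$$\langle Tx,x'-x\rangle=\varepsilon\langle Tx,q\rangle,\qquad\langle Tx',x'-x\rangle=\varepsilon\big(\langle Ty,q\rangle-t\,d_y(q,p)\big)+o(\varepsilon).$$

Since $\varepsilon$ can have either sign, pseudomonotonicity implies

$$\langle T(y+tp),q\rangle\,\big(\langle Ty,q\rangle-t\,d_y(q,p)\big)\ge0,\quad\forall t\in\mathbb R.$$

By (4.1), the first factor has the sign of $-\langle Tq,y+tp\rangle$. It therefore changes sign at $t=-\langle Tq,y\rangle/\langle Tq,p\rangle$. The second factor must vanish there, which is (4.5).

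**Claim 2.** *$Q(Z)\subset Z$.*

*The proof of Claim 2.* Let $q=a_1p_1+a_2p_2+y\in Z$ with $y\in G$. Apply (4.5) to $p_1$, $p_2$ and the point $y+\varepsilon p_1$. This gives

$$\langle T(y+\varepsilon p_1),p_2\rangle=-\varepsilon\,d_{y+\varepsilon p_1}(p_2,p_1).$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $d_y(p_1,p_2)=-d_y(p_2,p_1)$.

Since $\langle T(\cdot),p_i\rangle$ vanishes on $G+\mathbb Rp_i$, we also have

$$d_y(q,p_1)=a_2d_y(p_2,p_1),\qquad d_y(q,p_2)=a_1d_y(p_1,p_2).$$

Now write (4.5) with $p=p_i$, multiply by $a_i$, and add over $i=1,2$. The right-hand sides cancel, and we obtain $\langle Ty,q\rangle\langle Tq,q-y\rangle=0$. Hence $\langle Ty,q\rangle\langle Tq,y\rangle=0$, and by (4.1) both factors vanish. Thus $\langle Ty,y\rangle=\langle Ty,q\rangle=0$.

**Claim 3.** *$Tx\perp G$ for every $x\in K$.*

*The proof of Claim 3.* Suppose that $y,y'\in Z\cap G$ and $\langle Ty,y'\rangle\ne0$. Then $y,y'$ are linearly independent. By (4.4), the points $w=p_1+y$ and $w_s=p_2+sy'$, $s\in\mathbb R$, belong to $Z$. The numbers

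$$\langle Tp_2,w\rangle=\langle Tp_2,p_1\rangle,\qquad\langle Ty',w\rangle=\langle Ty',y\rangle$$

are nonzero. By (4.1), so are $\langle Tw,p_2\rangle$ and $\langle Tw,y'\rangle$. Hence $\langle Tw,w_s\rangle=0$ for some $s\ne0$.

By (4.4), $\operatorname{span}\{w,w_s\}\subset Z$, and Claim 2 gives $\operatorname{span}\{y,y'\}\subset Z$. By Lemma 2.2 this plane is rotating, contrary to the hypothesis.

Thus $\langle Ty,y'\rangle=0$ for all $y,y'\in Q(\Omega)$, and this set spans $G$. Since also $Ty\perp E$, we have $Ty\perp K$ for every $y\in Q(\Omega)$. By (4.1), $\langle Tx,y\rangle=0$ for all such $y$ and all $x\in K$. This proves the claim.

To finish, let $q\in\Omega$, $\ell q=(a_1,a_2)$ and $\bar q=a_1p_1+a_2p_2$. By Claim 3,

$$a_1\langle Tq,p_1\rangle+a_2\langle Tq,p_2\rangle=\langle Tq,\bar q\rangle=\langle Tq,q\rangle=0.$$

By (4.1), $\langle Tq,p_1\rangle$ has the sign of $-a_2$ and $\langle Tq,p_2\rangle$ has the sign of $a_1$. Hence

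$$(\langle Tq,p_1\rangle,\langle Tq,p_2\rangle)=\mu(q)(-a_2,a_1)\quad\text{for some }\mu(q)>0.$$

Together with Claim 3, this proves (4.3).

Moreover, Claim 3 and (4.1) give $\langle T\bar q,\bar q\rangle=\langle T\bar q,q\rangle=0$, so $\bar q\in Z\cap E$. The set $Z\cap E$ is a union of lines through the origin. By Lemma 2.2 it is not all of $E$, since $E$ is not rotating and $P_ETp_1\neq0$. The analytic function $\langle Tx,x\rangle$ therefore has only finitely many zeros on the unit circle of $E$. So $\ell(\Omega)$ lies in finitely many lines. □

*Proof of Theorem 4.1.* The first assertion of (ii) follows from Theorem 3.1. If $C=z+E$, the solutions are the zeros of $P_ET$ on $C$, so $S=\{z\}$. In this case (BPA) becomes $x_{n+1}=x_n-(\alpha_n/N)P_ETx_n$. The step is orthogonal to $x_n-z$, so $\|x_n-z\|$ is nondecreasing. This proves (ii).

We turn to (i). After a translation, we may assume $0\in S$. Put $h_n=\alpha_n/N$ and $t_n=\sum_{k<n}h_k$. The proof has four steps. The first is essentially the basic estimate of [12]. The second passes to limit curves, as in the theory of asymptotic pseudotrajectories [2], but in the weak topology.

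**Claim 1.** *For all $y\in C$,*

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2h_nf(x_n,y)+\beta_n^2. \tag{4.6}$$

*Moreover, $\{\|x_n\|\}$ converges, $h_n\to0$, $t_n\to\infty$, and $\|x_{n+1}-x_n\|\le Lh_n$ for some constant $L$.*

*The proof of Claim 1.* Since $P_C$ is nonexpansive and $\alpha_n\|T_ix_n\|\le\beta_n$,

$$\|x_n^i-y\|^2\le\|x_n-y\|^2+2\alpha_n\langle T_ix_n,y-x_n\rangle+\beta_n^2.$$

Averaging over $i$ gives (4.6). For $y\in S$ we have $f(x_n,y)\le0$, so Lemma 2.3(i) applies with $F=S$. In particular, $\{\|x_n\|\}$ converges.

By B3, there is $L_0\ge\rho$ with $\|T_ix_n\|\le L_0$ for all $i,n$. Hence

$$\frac{\rho}{L_0}\frac{\beta_n}{\rho_n}\le\alpha_n\le\frac{\beta_n}{\rho},\qquad\|x_{n+1}-x_n\|\le L_0\alpha_n.$$

The remaining assertions follow from A2.

Let $\Omega\subset C$ be the set of weak cluster points of $\{x_n\}$. It is nonempty and weakly compact. It is also weakly metrizable, since it lies in a separable subspace. Let $\Gamma$ be the set of all $L$-Lipschitz curves $\gamma:\mathbb R\to\Omega$ such that

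$$\langle\gamma(s)-\gamma(s'),y\rangle\le\int_s^{s'}f(\gamma(r),y)\,dr,\quad\forall s<s',\ y\in C. \tag{4.7}$$

The value of a constant curve in $\Gamma$ belongs to $S$.

**Claim 2.** *The set $\Gamma$ is invariant under time shifts and is compact for pointwise weak convergence. Every $q\in\Omega$ lies on a curve of $\Gamma$, and $\langle Tq,q\rangle=\langle T0,q\rangle=0$.*

*The proof of Claim 2.* Invariance is clear. Compactness follows from the Arzelà–Ascoli theorem, because (4.7) passes to the limit by B2, B3 and Fatou's lemma.

Let $x_{n_j}\rightharpoonup q$, and put $x(t)=x_n$ for $t_n\le t<t_{n+1}$. By Claim 1 and a diagonal argument, we may assume that $x(t_{n_j}+s)\rightharpoonup\gamma(s)$ for every $s$. Here $\gamma:\mathbb R\to\Omega$ is $L$-Lipschitz and $\gamma(0)=q$. Summing (4.6), we have for $n\le m$

$$\|x_m\|^2-\|x_n\|^2+2\langle x_n-x_m,y\rangle\le2\int_{t_n}^{t_m}f(x(t),y)\,dt+\sum_{k\ge n}\beta_k^2.$$

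Take for $n$ and $m$ the indices corresponding to the times $t_{n_j}+s$ and $t_{n_j}+s'$. Since $\{\|x_n\|\}$ converges, B2 and Fatou's lemma give (4.7). So $\gamma\in\Gamma$.

Now put $y=0$ in (4.7). The integrand is continuous and nonpositive, so it vanishes. Hence $\langle Tq,q\rangle=0$. Pseudomonotonicity then gives $\langle T0,q\rangle\le0$, and $0\in S$ gives the reverse inequality. This proves the claim.

Lemma 4.2 thus applies to $\Omega$, and provides $\ell$ and $\mu$. For $\gamma\in\Gamma$, put

$$\Phi_\gamma(s)=\gamma(s)+\int_0^sT\gamma(r)\,dr.$$

By Claim 2, inequality (4.7) says that $\langle\Phi_\gamma(\cdot),y\rangle$ is nondecreasing for every $y\in C$.

Call a nonempty set $\Gamma'\subset\Gamma$ *recurrent* if, for all $\gamma\in\Gamma'$ and $w\in H$, the function $\langle\gamma(\cdot),w\rangle$ is constant whenever it is nondecreasing.

**Claim 3.** *A recurrent set consists of constant curves.*

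*The proof of Claim 3.* Let $\Omega'$ be the union of the images of the curves in $\Gamma'$, and let $V$ be the convex cone generated by $\Omega'$. We first note the following fact.

$(**)$ *Let $w\in V$ satisfy $\langle Tq,w\rangle\le0$ for all $q\in\Omega'$. Then $\langle Tq,w\rangle=0$ for all $q\in\Omega'$, and both $\langle\gamma(\cdot),w\rangle$ and $\langle\Phi_\gamma(\cdot),w\rangle$ are constant for all $\gamma\in\Gamma'$.*

Indeed,

$$\langle\gamma(s),w\rangle=\langle\Phi_\gamma(s),w\rangle+\int_0^s\big(-\langle T\gamma(r),w\rangle\big)\,dr$$

is a sum of two nondecreasing functions. By recurrence the sum is constant, so both terms are constant.

We show that $\ell(\Omega')$ lies in one line through the origin. Suppose not. The cone $\ell(V)$ is generated by finitely many rays, so it is a sector, a half-plane or the whole plane.

In the first two cases, one of its boundary rays is generated by $\ell w\ne0$ for some $w\in\Omega'$, with $\det(\ell q,\ell w)\le0$ for all $q\in\Omega'$. By (4.3) and $(**)$, all these determinants vanish. This is a contradiction.

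In the third case, each $y\in\Omega'$ admits $y'\in V$ with $\ell(y+y')=0$. By (4.3) and $(**)$, the sum $\langle\Phi_\gamma,y\rangle+\langle\Phi_\gamma,y'\rangle$ is constant. Both terms are nondecreasing, so $\langle\Phi_\gamma,y\rangle$ is constant. Let $P$ be the orthogonal projection onto the closed span of $\Omega'$. Then $P\Phi_\gamma$ is constant, that is,

$$\dot\gamma(s)=-PT\gamma(s),\quad\forall\gamma\in\Gamma',\ s\in\mathbb R.$$

Choose $\gamma\in\Gamma'$ and $q=\gamma(s_0)$ with $\ell q\ne0$. Since $\ell(\Omega)$ lies in finitely many lines, $\ell\gamma(s)$ is parallel to $\ell q$ for $s$ near $s_0$. By (4.3), $\langle Tq,\gamma(s)\rangle=0$ for these $s$. Differentiating at $s_0$ gives $PTq=0$. Hence $\det(\ell q,\ell y)=0$ for all $y\in\Omega'$, again a contradiction.

So $\ell(\Omega')$ lies in a line, and (4.3) gives $\langle Tq,w\rangle=0$ for all $q,w\in\Omega'$. By $(**)$, each difference $\gamma(s)-\gamma(s')$ with $\gamma\in\Gamma'$ is orthogonal to $\Omega'$. It also belongs to the span of $\Omega'$, so it is zero.

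**Claim 4.** *The set $\Omega$ consists of a single point of $S$.*

*The proof of Claim 4.* By Zorn's lemma, every nonempty compact shift-invariant subset of $\Gamma$ contains a minimal such subset $\Gamma'$. We check that $\Gamma'$ is recurrent.

Let $\gamma\in\Gamma'$, and let $\langle\gamma(\cdot),w\rangle$ be nondecreasing with limit $c$ at $+\infty$. Any cluster point $\tilde\gamma$ of the shifts $\gamma(\cdot+j)$, $j\to\infty$, satisfies $\langle\tilde\gamma(\cdot),w\rangle\equiv c$. The curves of $\Gamma'$ with this property form a nonempty compact invariant set. By minimality, $\gamma$ is one of them.

By Claim 3, minimal sets consist of constant curves, whose values lie in $\Omega\cap S$. By Lemma 2.3(i), $\Omega\cap S$ is then a single point $x^\dagger$.

Now let $\gamma\in\Gamma$ be arbitrary. The cluster points of $\gamma(\cdot+s)$ as $s\to+\infty$ form a nonempty compact invariant set, so they include the constant curve $x^\dagger$. The same is true as $s\to-\infty$. Hence, if $\langle\gamma(\cdot),w\rangle$ is nondecreasing, its limits at both ends equal $\langle x^\dagger,w\rangle$, and it is constant.

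Thus $\Gamma$ itself is recurrent. By Claims 2 and 3, $\Omega\subset S$. Therefore $\Omega=\{x^\dagger\}$ and $x_n\rightharpoonup x^\dagger$. □

## 5. Further remarks

Condition (PC) involves the unknown solution set and must be verified for each $C$. Our results replace it by a test at one point, chosen freely in $H$.

**Corollary 5.1.** *Assume Conditions A, B and $S\neq\emptyset$. Suppose there is $\bar x\in H$ such that, for every $h\ne0$, the function $t\mapsto\langle T(\bar x+th),h\rangle$ is not identically zero. Then (BPA) converges weakly to a solution. This applies in particular if $T$ is differentiable at $\bar x$ and*

$$\langle T'(\bar x)h,h\rangle>0\quad\text{for all }h\ne0\text{ with }\langle T\bar x,h\rangle=0.$$

*Proof.* Suppose that $z+E$ is rotating with center $z$, and take $\pi$ from Lemma 3.1. Choose $h\in E\setminus\{0\}$ with $\pi(\bar x-z)\in\mathbb Rh$. By (3.2), $\langle T(\bar x+th),h\rangle=0$ for all $t$, a contradiction. So Theorem 4.1(i) applies. □

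When there is a rotating plane, the ergodic argument of Bruck [4] and Passty [15] for monotone operators becomes available.

**Corollary 5.2.** *Assume Conditions A, B and $S\neq\emptyset$, and let $\{x_n\}$ be generated by (BPA). If $\{x_n\}$ does not converge weakly to a solution, then $T=\lambda M$ on $H$, with $\lambda>0$ and $M$ continuous and monotone, and the means*

$$\bar x_n=\frac{\sum_{k\le n}\alpha_k\lambda(x_k)x_k}{\sum_{k\le n}\alpha_k\lambda(x_k)}$$

*converge weakly to a solution.*

*Proof.* The representation follows from Theorem 4.1. Put $\nu_n=h_n\lambda(x_n)$. By (4.6) and the monotonicity of $M$,

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\nu_n\langle My,y-x_n\rangle+\beta_n^2,\quad\forall y\in C. \tag{5.1}$$

Suppose that $\sum\nu_n<\infty$. Then Lemma 2.3(i), with $F=C$, shows that $\Omega$ is a single point. Claims 1 and 2 in the proof of Theorem 4.1 do not use the absence of rotating planes. So this point is the value of a constant curve in $\Gamma$, and hence a solution. This contradicts the hypothesis.

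Thus $\sum\nu_n=\infty$. Summing (5.1), we see that every weak cluster point $x$ of $\{\bar x_n\}$ lies in $C$ and satisfies $\langle My,y-x\rangle\ge0$ for all $y\in C$. Replacing $y$ by $x+\varepsilon(y-x)$ and letting $\varepsilon\downarrow0$ gives $x\in S$. Lemma 2.3(ii) completes the proof. □

**Remark 5.1.** Let $F$ be a real analytic bifunction on $\mathbb R^d\times\mathbb R^d$, with $F(x,x)=0$ and $F(x,\cdot)$ convex. Suppose that $F(x,y)\ge0$ implies $F(y,x)\le0$. Put $Tx=\nabla_yF(x,y)|_{y=x}$. Since $\langle Tx,y-x\rangle\le F(x,y)$, the analytic operator $T$ is pseudomonotone. By convexity, the equilibrium problem of $F$ on $C$ has the same solutions as (EP). Thus Theorem 4.1 covers such bifunctions.

**Remark 5.2.** The convergence in [12, Theorem 3.1] is stated in norm. The argument there combines the convergence of $\|x_n-x^\dagger\|$ with a subsequence converging weakly to $x^\dagger$, and this does not imply norm convergence in infinite dimension. We claim only weak convergence.

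## 6. Examples

For the first two examples, write $x=(\xi,\eta)=(r\cos\theta,r\sin\theta)\in\mathbb R^2$ and $Jx=(-\eta,\xi)$. Put

$$Tx=Jx+\varphi(x)x,\qquad\varphi(x)=\chi(r)\frac{\eta^2}{1+r^2}. \tag{6.1}$$

Here $\chi:[0,\infty)\to[0,1]$ is smooth, nondecreasing, constant near $0$, and equal to $1$ for $r\ge2$.

**Lemma 6.1.** *The operator (6.1) is pseudomonotone, and it is not a positive multiple of a monotone operator.*

*Proof.* Note that $\partial_r\varphi\ge0$ and $|\partial_\theta\varphi|<1$. Along a line with direction $h$, consider $g(t)=\langle T(y+th),h\rangle$. If the line contains the origin, take $y=0$. Then $g(t)=t\varphi(th)\|h\|^2$ is nondecreasing.

Otherwise, let $x$ be a point of the line at which $g$ vanishes. Then $h$ is a multiple of $x-\varphi Jx$, and $\varphi(x)>0$ because $h$ is not parallel to $x$. At this point, $g'$ is a positive multiple of

$$\varphi(1+\varphi^2)+r\,\partial_r\varphi-\varphi\,\partial_\theta\varphi>0.$$

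In both cases $g(t)\ge0$ implies $g(t')\ge0$ for $t'>t$. So $T$ is pseudomonotone.

Suppose that $M=(M_1,M_2)$ is a monotone positive multiple of $T$. Then $M(s,0)=(0,m(s))$ for some function $m$. For $\eta\ne0$, put $k=-M_1(\xi,\eta)/\eta$, which is positive. Monotonicity between $(\xi,\eta)$ and $(s,0)$ shows that $\eta(ks-m(s))$ is bounded below in $s$.

If $k$ and $k'$ correspond to points on opposite sides of the $\xi$-axis, it follows that $(k-k')s$ is bounded below in $s$. Hence $k$ is constant. Using (6.1), we find for $\eta>0$

$$M-kJ=(0,w),\qquad w=\frac{k\varphi r^2}{\eta-\varphi\xi}.$$

This operator is monotone and continuous on the half-plane $\eta>0$, so $w$ cannot depend on $\xi$. But $w(0,2)=8k/5$ and $w(2,2)=16k/5$. □

**Example 6.1.** Take $\chi\equiv1$ and $C=\mathbb R^2$. Then $T$ is analytic and $S=\{0\}$. Condition (PC) fails, since $f(y,0)=0$ for every $y$ on the $\xi$-axis. By Lemma 6.1, no positive rescaling makes the problem monotone. Nevertheless, (BPA) converges to the solution, by Theorem 4.1.

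**Example 6.2.** Take $\chi=0$ on $[0,1]$, $C=\mathbb R^2$ and $N=1$. Then $T$ is of class $C^\infty$, it is not a positive multiple of a monotone operator, and $S=\{0\}$. Inside the unit disc, $\|x_{n+1}\|^2=(1+\alpha_n^2)\|x_n\|^2$. Since $\sum\alpha_n^2\le\rho^{-2}\sum\beta_n^2$, a sequence starting at a sufficiently small $x_0\ne0$ stays in the disc and does not converge to $0$. So analyticity cannot be replaced by smoothness in Theorem 4.1.

**Example 6.3.** On $\mathbb R^2\times\mathbb R$, let $T(p,q)=(\max\{1-q^2,0\}Jp,\ q)$. On the slab $|q|<1$, it is a positive multiple of the monotone operator $(Jp,\,q/(1-q^2))$. Outside the slab it equals $(0,q)$, and pseudomonotonicity for pairs involving such a point is immediate. The plane $q=0$ is rotating.

Suppose that $cT$ is monotone for some function $c>0$. On the plane $q=0$, this means $(c(p',0)-c(p,0))\langle Jp,p'\rangle\ge0$. As in Lemma 2.2, it follows that $c(p,0)$ is a constant $c_0$ for $p\neq0$. Comparing $(p,0)$ with a fixed point $(p',2)$, $p'\ne0$, gives $c_0\langle Jp,p'\rangle\le4c(p',2)$ for all $p$, which is impossible. Thus, for continuous operators, the conclusion of Theorem 3.1 need not hold on the whole space.

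## 7. Conclusions

For a continuous operator which is pseudomonotone on a whole Hilbert space, one rotating plane forces monotonicity, up to a positive factor, on an open convex set containing that plane. If the operator is also analytic, this holds everywhere. Under Conditions A and B, the barycentric algorithm therefore needs no paramonotonicity unless the problem is a rescaled monotone one, and in that case either the iterates or their weighted means converge weakly to a solution whenever one exists. Set-valued operators, and operators which are pseudomonotone only on the feasible set, are not covered here.
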